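# Transportation cost inequalities from decay of correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rouzé and Stilck França showed that a many-body state can be learned from a few copies if it satisfies a transportation cost inequality. They conjectured that a suitable form of decay of correlations implies such an inequality. We prove this for Gibbs states of finite-range, non-commuting Hamiltonians in every dimension. Suppose that correlations decay exponentially from infinite temperature down to the temperature of interest, and that the decay survives small finite-range perturbations. Then the inequality holds with a constant that is inverse polylogarithmic in the system size. At a fixed relative entropy per site, the bound has no dependence on the size. The hypothesis concerns ordinary covariances and involves no boundary conditions, dynamics or convergent expansion. As a consequence, the maximum entropy method learns all Lipschitz observables of these states from a number of copies independent of the system size. The main step is a rigidity theorem: any state in local equilibrium is controlled, linearly, by its marginals on balls of one fixed radius. We also show that stability under perturbations cannot be omitted.

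## 1 Introduction

A transportation cost (TC) inequality says that a state with nearly minimal free energy has nearly the same extensive properties as the Gibbs state. Rouzé and Stilck França [1] made such inequalities the basis of a tomography protocol. The maximum entropy method returns a state at small relative entropy per site from the target, and TC converts this into a guarantee for all Lipschitz observables. They left open whether decay of correlations implies TC in general.

The inequality is known for product states [2], and for commuting Hamiltonians at high temperature [3] or in one dimension [4]. Onorati et al. [5] treated non-commuting Hamiltonians with decaying correlations, but their bound compares two Gibbs states of one local family, whereas TC concerns an arbitrary second state. Capel et al. [6] obtained a version with an additive error from the decay of a matrix-valued conditional mutual information. Concentration of sums of local observables is known at high temperature [7].

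Another route is to show that a Gibbs sampler contracts the Wasserstein distance. This has been done at high temperature [8], in one dimension [9], and under Dobrushin–Shlosman conditions on block updates [10].

For classical spins, concentration follows from decay of correlations under *all* boundary conditions [11]; see [12] for recent results. That argument conditions on the spins outside a block, which has no local counterpart for a non-commuting Hamiltonian. We therefore ask: *does the decay of ordinary covariances imply TC?* We show that it does throughout the phase connected to infinite temperature.

| Gibbs states | Assumption | Conclusion |
|---|---|---|
| Commuting [3, 4] | High temperature or one dimension | TC |
| Non-commuting [5] | Decay of correlations in a family | Continuity within the family |
| Non-commuting (this work) | Stable decay of correlations | TC, up to logarithms |

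*Table 1: Static assumptions and the Wasserstein bounds they give.*

### 1.1 Lipschitz observables and transportation cost inequalities

Let $\Lambda\subset\mathbb Z^D$ consist of $n$ sites, each carrying a qudit of dimension $d$. Following [2], set

$$\|O\|_{\rm Lip}=2\max_{x}\min_{O'}\|O-I_x\otimes O'\|,\qquad W_1(\rho,\sigma)=\max_{O=O^\dagger,\ \|O\|_{\rm Lip}\le1}\operatorname{tr}[O(\rho-\sigma)].$$

A state $\sigma$ satisfies TC with constant $\alpha$ if, for every state $\rho$,

$$W_1(\rho,\sigma)\le\sqrt{n\,D(\rho\|\sigma)/(2\alpha)}.$$

The distance in [1] is $W_1/\sqrt n$, so $\alpha$ has the same meaning as there. The useful regime identified in [1] is $\alpha^{-1}\le\operatorname{polylog}(n)$.

### 1.2 Decay of correlations

Let $B(x,r)\subset\Lambda$ be the ball in the supremum distance. A Hamiltonian $H=\sum_{x}h_x$ has *range* $r_0$ and *strength* $J$ if $h_x$ acts on $B(x,r_0)$ and $\|h_x\|\le J$. We absorb the inverse temperature into $H$ and write $\sigma[H]=e^{-H}/\operatorname{tr}e^{-H}$. The strength $J$ is an arbitrary constant.

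**Definition 1.1.** A state $\sigma$ is *$(c,\xi)$-clustering* if, for all $X,Y$ supported on disjoint nonempty sets $A,B$,

$$|\operatorname{tr}[\sigma XY]-\operatorname{tr}[\sigma X]\operatorname{tr}[\sigma Y]|\le e^{c|A|-\operatorname{dist}(A,B)/\xi}\,\|X\|\|Y\|.$$

This is weaker than the usual bound, whose prefactor is polynomial in the size of the smaller set. We impose two conditions on $H$.

**(A) Clustering on the way to infinite temperature.** There are Hamiltonians $H=H^{(0)},H^{(1)},\dots,H^{(T)}=0$ of range $r_0$ and strength $J$ with the following property. For every $i$, any Hamiltonian that takes each of its terms from either $H^{(i-1)}$ or $H^{(i)}$ has a $(c,\xi)$-clustering Gibbs state.

**(B) Stability.** For every $\ell$ there are $\eta_\ell,\chi_\ell>0$ such that, for every $V=\sum_xv_x$ of range $\ell$ and strength $1$ and every $0\le u\le\eta_\ell$,

$$\max_x\sum_y|\operatorname{Cov}_{\sigma[H-uV]}(v_x,v_y)|\le\chi_\ell .$$

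With $T=1$, condition (A) is uniform clustering of the kind used in [5, 13].

Both conditions hold if, for each $s\in[0,1]$, the Gibbs state of $sH$ remains clustering under sufficiently small perturbations of any fixed range, uniformly in $s$. To see this, take $H^{(i)}=(1-i/T)H$ with $T$ large. The straight path can be replaced by one that goes around a critical point.

Cluster expansions give (A) and (B) at high temperature [14, 15]. One expects both to hold down to the first phase transition.

### 1.3 From decay of correlations to TC

**Theorem 1.1 (TC from decay of correlations).** *Let $H$ satisfy (A) and (B), and let $\sigma=\sigma[H]$. For every state $\rho$,*

$$W_1(\rho,\sigma)\le C\sqrt{n\,D(\rho\|\sigma)}\;\log^{\kappa}\!\Big(e+\frac{n}{\max\{1,D(\rho\|\sigma)\}}\Big).$$

*In particular, $\sigma$ satisfies TC with $\alpha^{-1}=O(\log^{2\kappa}n)$.*

*Condition (B) is needed at only one range $\ell_0$. Both $\ell_0$ and $\kappa$ depend only on $D,d,r_0,J,T,c,\xi$. The constant $C$ depends on these and on $\eta_{\ell_0},\chi_{\ell_0}$.*

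Thus an excess free energy of $f$ per site allows a Wasserstein distance of at most $\sqrt f\operatorname{polylog}(1/f)$ per site. The square root is optimal already for product states. Some form of stability is necessary:

**Proposition 1.1.** *There is a classical nearest-neighbor model on square boxes in $\mathbb Z^2$ that satisfies (A) with $T=1$, uniformly in $n$, and whose TC constant is $O(n^{-1/2})$.*

### 1.4 Consequences for learning and concentration

In the setting of [1], one knows observables $E_1,\dots,E_m$ on qubits, of norm at most one and range $r_0$, with boundedly many per site. The unknown state is $\sigma(\lambda)=\sigma[\beta\sum_i\lambda_iE_i]$ with $\lambda\in[-1,1]^m$.

**Corollary 1.1 (Learning Gibbs states).** *Suppose that $\beta\sum_i\lambda_iE_i$ satisfies (A) and (B). From random single-qubit Pauli measurements on*

$$N=O\big(\epsilon^{-4}\operatorname{polylog}(1/\epsilon)\log(2/p)\big)$$

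*copies, the maximum entropy method returns $\mu$ with $W_1(\sigma(\mu),\sigma(\lambda))\le\epsilon n$, with probability at least $1-p$.*

The number of copies does not depend on $n$. The family may contain phase transitions, and the output $\sigma(\mu)$ need not have decaying correlations.

**Corollary 1.2 (Concentration over eigenstates).** *Assume (A) and (B). Draw $\psi$ from an eigenbasis of $H$ with the Gibbs weights. If $\|O\|_{\rm Lip}\le1$, then*

$$\Pr\big[\langle\psi|O|\psi\rangle\ge\operatorname{tr}[\sigma O]+\epsilon n\big]\le\exp\Big(-\frac{n\epsilon^2}{C\log^\kappa(e+1/\epsilon)}\Big).$$

## 2 Conclusion

Theorem 1.1 proves the conjectured implication of [1] for finite-range Gibbs states, with stable decay of correlations as the hypothesis. Proposition 1.1 shows that the implication fails for uniform clustering alone.

Several questions remain. We do not know whether the logarithm can be removed. We also do not know whether the connection to infinite temperature is necessary, so other thermal phases are not covered. Finally, we do not treat the conjectures of [1] on long-range interactions and gapped ground states.

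## 3 Methods

### 3.1 Summary of the proof and contributions

By duality, it suffices to show that $\rho_t=\sigma[H-tO]$ lies within about $tn$ of $\sigma$ for every Lipschitz $O$. Since $O$ can be highly nonlocal, the hypotheses do not apply to $\rho_t$. Near any given site, however, $\rho_t$ is close to a state in equilibrium for $H$. The proof studies such states.

**Step 1: Local equilibrium.** We express local equilibrium by equations that are linear in the state. Their approximate solutions are approximately Markov. Markov properties are known for Gibbs states [16, 17] and for metastable states [18]. We need a version that survives signed linear combinations, and derive it from the resolvent comparison of Carlen and Vershynina [19].

**Step 2: Dismantling the Gibbs state.** Condition (A) gives a shallow circuit of channels that takes $\sigma$ to infinite temperature and can be reversed gate by gate. Such circuits go back to [13, 16, 20]. We use them to write any difference of states as a sum of local defects.

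Together with Step 1, this shows that a state in local equilibrium whose small marginals are close to those of $\sigma$ also has close large marginals. The statement is analogous to Ornstein's finitely determined property [21]. It carries an additive error, which is too large for TC.

**Step 3: Removing the additive error.** This is the main new step. Let $\rho$ be in local equilibrium, at trace distance $q$ from $\sigma$ on a large ball. We show that the extrapolation

$$\sigma+(\rho-\sigma)/q$$

is essentially a *positive* operator on a smaller ball. The proof uses the repeated measurement and recovery procedure of Chen [22].

By linearity, the extrapolation is again in local equilibrium. Applying Step 2 to it and multiplying by $q$ turns the additive error into a relative one. An induction over scales then bounds all marginals linearly by those of one fixed radius $\ell_0$.

**Step 4: Closing the estimate.** Condition (B) bounds the marginals of radius $\ell_0$ by the relative entropy. This gives an inequality for $W_1(\rho_t,\sigma)$ that can be solved.

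# Supplemental Material

Sections A and B apply to every Hamiltonian of range $r_0$ and strength $J$. Sections C and D assume condition (A). Section E proves Theorem 1.1 and its corollaries, and Section F proves Proposition 1.1.

The constants $C,\kappa\ge1$ may change between statements. Until Section E they depend only on $D,d,r_0,J,T,c,\xi$, and "large" means larger than such a constant. We write $\rho_Q$ for a marginal and $H_Q$ for the sum of the terms $h_x$ with $B(x,r_0)\subset Q$.

Let $\mathbb E_A$ be the completely depolarizing channel on $A$. Telescoping over the sites of $A$ gives

$$\|O-\mathbb E_AO\|\le|A|\,\|O\|_{\rm Lip}.\tag{1}$$

Hence $|\operatorname{tr}[O\nu]|\le|A|\,\|O\|_{\rm Lip}\|\nu\|_1$ whenever $\operatorname{tr}_A\nu=0$.

For $\rho=\sigma[K]$ and $\rho'=\sigma[K']$, Pinsker's inequality gives

$$\|\rho-\rho'\|_1^2\le D(\rho\|\rho')+D(\rho'\|\rho)=\operatorname{tr}[(K'-K)(\rho-\rho')].\tag{2}$$

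In particular, $\|\rho-\rho'\|_1\le\|K-K'\|$.

## A Local equilibrium as a linear condition

For Hermitian $K$ and $z>0$, define

$$\Gamma^K_z(X)=z\,(e^{-\operatorname{ad}_K}+z)^{-1}X,\qquad \operatorname{ad}_K=[K,\cdot\,].$$

If $\omega=\sigma[K]$, then $\Gamma=\Gamma_z^K(X)$ solves $\omega\Gamma+z\Gamma\omega=zX\omega$.

**Lemma A.1.** *Let $X$ act on a nonempty set $A$, with $\|X\|\le1$.*

*(a) $\|\Gamma^K_z(X)\|\le1+\|[K,X]\|$.*

*(b) Let $Q$ contain all sites within distance $m$ of $A$. Let $K$ be any Hermitian operator acting outside $Q$, possibly also on an ancilla. Then*

$$\|\Gamma_z^{H+K}(X)-\Gamma_z^{H_Q}(X)\|\le C|A|e^{-m/C}.$$

*(c) There is a constant $\theta\in(0,\frac12]$ such that $\|\Gamma_z^{H_Q}(X)\|\le e^{C|A|}z^\theta$ for all $Q$ and $z$.*

*Proof.* The identity $(1+e^y)^{-1}=\frac12-\int_0^\infty\frac{\sin(y\tau)}{\sinh(\pi\tau)}\,d\tau$, applied to $y=-\operatorname{ad}_K-\log z$, gives

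$$\Gamma_z^K(X)=\frac{zX}{1+z}+\frac1{2i}\int_{\mathbb R}\frac{z^{i\tau}\,(e^{i\tau K}Xe^{-i\tau K}-X)}{\sinh(\pi\tau)}\,d\tau .$$

Part (a) follows because $\int_0^\infty\tau/\sinh(\pi\tau)\,d\tau=1/4$.

In (b), $K$ commutes with the evolution of $X$ under $H_Q$. By Duhamel's formula and the Lieb–Robinson bound [23] for $H_Q$, the evolutions of $X$ under $H+K$ and $H_Q$ differ by at most

$$\min\{2,\ C|A||\tau|e^{C|\tau|-m/2}\}.$$

Split the integral at a small constant multiple of $m$.

For (c), write $(1+e^y)^{-1}=g(y)e^{-\theta y}$ with $g(y)=e^{\theta y}/(1+e^y)$. This is a Schwartz function, so its Fourier transform is integrable. Therefore

$$\|\Gamma_z^{H_Q}(X)\|\le Cz^\theta\|e^{\theta H_Q}Xe^{-\theta H_Q}\|.$$

For a small constant $\theta$, the nested commutator expansion bounds the last norm by $e^{C|A|}$ [24]. ∎

For fixed $X$ and $z$, define the *defect*

$$\mathcal K(\omega;G)=\frac{\omega G+zG\omega-zX\omega}{1+z}.$$

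It is linear in $\omega$. It commutes with tracing out systems on which $X$ and $G$ act trivially. For $\|X\|\le1$ it satisfies

$$\|\mathcal K(\omega;G)\|_1\le(1+\|G\|)\|\omega\|_1,\qquad\|\mathcal K(\omega;G)-\mathcal K(\omega;G')\|_1\le\|G-G'\|\|\omega\|_1.\tag{3}$$

**Definition A.1.** A state $\rho$ on $\Lambda$ is *$r$-thermal at $x$* if $\|\mathcal K(\rho;\Gamma_z^H(X))\|_1\le e^{-r}$ for all $z>0$ and all $X$ on $B(x,r)$ with $\|X\|\le1$.

Such a state is $s$-thermal at $y$ whenever $\operatorname{dist}(x,y)+s\le r$. The state $\sigma[H]$ is $r$-thermal for every $r$. By Lemma A.1(b) and (3), for large $r$,

$$\sigma[H+K]\text{ is $r$-thermal at $x$ whenever $K$ acts outside }B(x,r^2).\tag{4}$$

## B Screening and resampling

We say that a channel *resamples* $A$ if it begins by tracing out $A$.

**Lemma B.1.** *Let $\emptyset\ne A\subset A^+\subset\Lambda$. Let $\omega$ be a full-rank state on $A^+$ and a further system $F$, and put $\omega_1=\omega_{A^+}$. Let $0<\varepsilon\le1$. Suppose that, for all $z>0$ and all $X$ on $A$ with $\|X\|\le1$, the operator $Y=\Gamma_z^{H_{A^+}}(X)-\Gamma_z^{-\log\omega}(X)$ satisfies*

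$$\operatorname{tr}[Y^\dagger(\omega Y+zY\omega)]\le(1+z)\varepsilon^2.\tag{5}$$

*Then the following hold.*

*(a) There is a channel $\mathcal R$ from $A^+$ to $A^+F$ such that $\|\mathcal R\mathcal N\omega_1-\mathcal N\omega\|_1\le e^{C|A|}\varepsilon^{\theta/2}$ for every channel $\mathcal N$ on $A$.*

*(b) There is a channel $\mathcal P$ on $A^+$ that resamples $A$ and satisfies $\|\mathcal P\omega-\omega\|_1\le e^{C|A|}\varepsilon^{\theta/8}$.*

*Proof.* We use the Hilbert–Schmidt inner product. Let $\Delta=\omega(\cdot)\omega^{-1}$ and $\Delta_1=\omega_1(\cdot)\omega_1^{-1}$. The map $U:Z\omega_1^{1/2}\mapsto Z\omega^{1/2}$ is an isometry, and $U^\dagger\Delta U=\Delta_1$. Put $v=X\omega_1^{1/2}$ and

$$w_z=z(\Delta+z)^{-1}Uv-Uz(\Delta_1+z)^{-1}v.$$

The first term equals $\Gamma_z^{-\log\omega}(X)\,\omega^{1/2}$. Since $U^\dagger(\Delta+z)w_z=0$, the second term is its best approximation in the range of $U$, for the norm defined by $\Delta+z$. Comparing with the approximation $\Gamma_z^{H_{A^+}}(X)\,\omega^{1/2}$ and using (5), we get

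$$\|w_z\|_2\le\varepsilon\sqrt{1+1/z}.\tag{6}$$

We now compare $\Delta^{1/2}Uv$ with $U\Delta_1^{1/2}v$ through the formula

$$\sqrt y=\frac1\pi\int_0^\infty\frac{y}{y+z}\,\frac{dz}{\sqrt z}.$$

The range $z<\varepsilon$ contributes at most $C\sqrt\varepsilon$ to each vector. By (6), the range $\varepsilon\le z\le1/\varepsilon$ contributes at most $C\sqrt\varepsilon$ to their difference.

The remaining range gives a function $f$ with $f(y)\le\min\{\sqrt y,y\sqrt\varepsilon\}$, so that $f(y)^2\le2\varepsilon y^2/(1+\varepsilon y)$. Taking adjoints exchanges $\Delta$ and $\Delta^{-1}$. Thus

$$\|f(\Delta)Uv\|_2^2\le2\big\langle X^\dagger\omega^{1/2},\varepsilon(\Delta+\varepsilon)^{-1}X^\dagger\omega^{1/2}\big\rangle\le2\big(e^{C|A|}\varepsilon^\theta+\sqrt{2\varepsilon}\big).$$

The last step uses Lemma A.1(c) and (5), for $X^\dagger$ and $z=\varepsilon$. By (6), the corresponding inner product for $\Delta_1$ differs by at most $\sqrt{2\varepsilon}$. Altogether,

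$$\|\omega^{1/2}X-\omega_1^{1/2}X\omega_1^{-1/2}\omega^{1/2}\|_2\le e^{C|A|}\varepsilon^{\theta/2}.$$

Both operators on the left have Hilbert–Schmidt norm at most one. The Petz channel $\mathcal R(Z)=\omega^{1/2}\omega_1^{-1/2}Z\omega_1^{-1/2}\omega^{1/2}$ therefore satisfies

$$\|\mathcal R(X^\dagger\omega_1X)-X^\dagger\omega X\|_1\le2e^{C|A|}\varepsilon^{\theta/2}.$$

Summing over at most $d^{2|A|}$ Kraus operators proves (a).

For (b), let $B=A^+\setminus A$. Apply a uniformly random generalized Pauli operator on $A$ to $\omega$, and record it in a register $W$. Then

$$I(W:ABF)-I(W:AB)=I(A:F|B)_\omega.$$

By (a), $\mathcal R$ approximately reconstructs the state of $WABF$ from that of $WAB$. Data processing and the Alicki–Fannes inequality [25] give $I(A:F|B)_\omega\le e^{C|A|}\varepsilon^{\theta/4}$.

By the Fawzi–Renner theorem [26], some channel from $B$ to $AB$ maps $\omega_{BF}$ to within $2\sqrt{I(A:F|B)_\omega}$ of $\omega$ in trace norm. ∎

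**Proposition B.1.** *Let $r$ be large, $A=B(x,r)$ and $A^+=B(x,r^{D+1})$. Consider two cases:*

*(i) $\rho=\sigma[H+K]$ with $K$ acting outside $A^+$, and $Q=\Lambda$;*

*(ii) $\rho$ is $r^{D+1}$-thermal at $x$, and $Q\supset A^+$ has at most $e^r$ sites.*

*In both cases, every difference $\mathcal D$ of two channels on $A$ satisfies*

$$\|\mathcal D\rho_Q\|_1\le\|\mathcal D\rho_{A^+}\|_1+e^{-r}.\tag{7}$$

*Moreover, some channel $\mathcal P$ on $A^+$ resamples $A$ and satisfies $\|\mathcal P\rho_Q-\rho_Q\|_1\le e^{-r}$. The same $\mathcal P$ can be chosen for any finite family of states in case (i), and for any two states in case (ii).*

*Proof.* Since $|A|\le(2r+1)^D$, it suffices to verify (5) with $\varepsilon=e^{-r^{D+1}/C}$. In case (i), take $\omega=\rho$. Lemma A.1(b) then bounds $\|Y\|$ itself.

In case (ii), let $\omega$ be $\rho_Q$ mixed with the maximally mixed state, with weight $e^{-r^{D+1}}$ on the latter. Then $\|\log\omega\|\le Ce^r$, so $\|Y\|\le Ce^r$ by Lemma A.1(a). Let $G=\Gamma_z^{H_{A^+}}(X)$. The left side of (5) equals

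$$(1+z)\operatorname{tr}[Y^\dagger\mathcal K(\omega;G)].$$

Definition A.1, Lemma A.1 and (3) give $\|\mathcal K(\omega;G)\|_1\le e^{-r^{D+1}/C}$. This proves (5). Returning from $\omega$ to $\rho_Q$ costs $O(e^{-r^{D+1}})$.

For several states, apply the argument to $\sum_ip_i\,\rho_{i,Q}\otimes|i\rangle\langle i|$, with the label included in $F$. In case (ii), take $p_1=p_2=\frac12$.

In case (i), for any positive weights this mixture is again a Gibbs state of $H$ plus an operator outside $A^+$. Hence every weighted average of the errors $\|\mathcal P\rho_i-\rho_i\|_1$ can be made at most $e^{-r}$. These errors are convex in $\mathcal P$, so the minimax theorem gives one channel for all $i$. ∎

## C Decomposing a difference of states into local defects

We first recall a standard consequence of clustering [13, 27].

**Lemma C.1.** *Let $K,K'$ have range $r_0$ and strength $J$, and differ only in their term at $x$. If $\sigma[K]$ is $(c,\xi)$-clustering, then*

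$$\|\operatorname{tr}_{B(x,r)}(\sigma[K]-\sigma[K'])\|_1\le C\exp(-r^{1/(3D)}).$$

*Proof.* Quantum belief propagation [27] gives $\sigma[K']=M\sigma[K]M^\dagger$ with $\|M\|\le C$. It also gives, for each $m$, an operator on $B(x,m)$ within $Ce^{-m/C}$ of $M$. Take $m=r^{1/(2D)}$.

For $Y$ outside $B(x,r)$, replace $M$ by this approximation in $\operatorname{tr}[\sigma[K]M^\dagger YM]$ and apply Definition 1.1. The claim follows from $\operatorname{tr}[\sigma[K]M^\dagger M]=1$. ∎

**Proposition C.1.** *Assume (A) and let $\sigma=\sigma[H]$. For every large $r$ there are sites $x_j$, each occurring at most $T+1$ times, and maps $\mathcal D_j,\mathcal E_j$ such that:*

1. *$\mathcal D_j$ is a difference of two channels on $B(x_j,r^\kappa)$, and $\|\mathcal D_j\sigma\|_1\le e^{-r}$;*
2. *$\mathcal E_j$ is a channel, and $\operatorname{tr}_{B(x_j,r^\kappa)}\circ\,\mathcal E_j\mathcal D_j=0$;*
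3. *$\nu=\sum_j\mathcal E_j\mathcal D_j\nu$ for every traceless $\nu$.*

*Proof.* We use induction on $T$. For $H=0$, enumerate the sites and take $\mathcal D_j=\mathrm{id}-\mathbb E_{x_j}$ and $\mathcal E_j=\mathbb E_{\{x_1,\dots,x_{j-1}\}}$.

For the induction step, let $(x_k,\mathcal D_k',\mathcal E_k')$ be a family for $\sigma'=\sigma[H^{(1)}]$ with parameter $2r$. For $S\subset\Lambda$, let $\sigma^S$ be the Gibbs state whose terms come from $H^{(1)}$ on $S$ and from $H$ elsewhere. All these states are clustering.

*The gates.* By Lemma C.1, there is an integer $u\ge2r$, polynomial in $r$, such that $\sigma^S$ and $\sigma^{S\cup x}$ agree outside $B(x,u)$ up to $e^{-2r}$. Put $\ell=u^{D+1}+r_0$.

Order the sites by their residue class modulo $2\ell+1$, and arbitrarily within each class. Let $S_x$ be the set of predecessors of $x$. Call $S$ *adapted to $x$* if it coincides with $S_x$ on $B(x,\ell)$.

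The Hamiltonians of two adapted sets differ only outside $B(x,u^{D+1})$. Proposition B.1(i) therefore gives a channel $\mathcal G_x$ on $B(x,\ell)$ that resamples $B(x,u)$ and nearly fixes all the corresponding states $\sigma^S$. It also gives such a channel $\mathcal F_x$ for the states $\sigma^{S\cup x}$. For every adapted $S$,

$$\|\mathcal F_x\sigma^S-\sigma^{S\cup x}\|_1\le2e^{-2r},\qquad\|\mathcal G_x\sigma^{S\cup x}-\sigma^S\|_1\le2e^{-2r}.\tag{8}$$

Let $\mathcal F_S$ apply the gates $\mathcal F_x$, $x\in S$, in increasing order. Let $\mathcal G_S$ apply the gates $\mathcal G_x$ in decreasing order.

*Light cones.* Call $I$ *closed* if, with each $x$, it contains all predecessors of $x$ within distance $2\ell$. For closed $I$ and any $S\supset I$, commuting disjoint gates and iterating (8) give

$$\mathcal F_S=\mathcal F_{S\setminus I}\mathcal F_I,\qquad\|\mathcal F_I\sigma-\sigma^I\|_1\le2|I|e^{-2r}.\tag{9}$$

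Gates in one residue class are disjoint. Put $L=2\ell(2\ell+1)^D$. The smallest closed set containing $A$ lies within distance $L$ of $A$. Likewise, if $\operatorname{tr}_A\nu=0$, then $\mathcal G_S\nu$ has zero partial trace over the $L$-neighborhood of $A$.

*The decomposition.* For traceless $\nu$, telescoping and the induction hypothesis give

$$\nu=\sum_x\mathcal G_{S_x}(\mathrm{id}-\mathcal G_x\mathcal F_x)\mathcal F_{S_x}\nu+\sum_k\mathcal G_\Lambda\mathcal E'_k\mathcal D'_k\mathcal F_\Lambda\nu.$$

Each summand has zero partial trace over a ball of radius polynomial in $r$. It remains to factor the summands as required by property 1.

In the first sum, let $I$ be the closure of $\{x\}$ with $x$ removed. This set is closed and adapted to $x$. The gates in $S_x\setminus I$ commute with those at $x$. We can therefore take

$$\mathcal D=(\mathrm{id}-\mathcal G_x\mathcal F_x)\mathcal F_I,\qquad\mathcal E=\mathcal G_{S_x}\mathcal F_{S_x\setminus I}.$$

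By (8) and (9), $\|\mathcal D\sigma\|_1\le4(|I|+1)e^{-2r}$.

In the second sum, $\mathcal D_k'$ acts on $B(x_k,w)$ for some $w\ge2r$ polynomial in $r$. Let $I$ be the closure of $B(x_k,R)$, where $R\ge w+\ell$. Apply Lemma C.1 to the sites outside $I$ one at a time and sum the errors. For a suitable $R$ polynomial in $r$, the states $\sigma^I$ and $\sigma'$ then agree on $B(x_k,w^{D+1})$ up to $e^{-2r}$.

By (7) for the Gibbs state $\sigma^I$, we have $\|\mathcal D_k'\sigma^I\|_1\le4e^{-2r}$. Take

$$\mathcal D=\mathcal D_k'\mathcal F_I,\qquad\mathcal E=\mathcal G_\Lambda\mathcal E_k'\mathcal F_{\Lambda\setminus I}.$$

Again $\|\mathcal D\sigma\|_1\le4(|I|+1)e^{-2r}$.

In both cases $|I|$ is polynomial in $r$, so the bound is at most $e^{-r}$ for large $r$. ∎

## D Rigidity of local equilibrium

We continue to assume (A), and write

$$\delta_\rho(x,r)=\|\rho_{B(x,r)}-\sigma_{B(x,r)}\|_1 .$$

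### D.1 An estimate with an additive error

**Lemma D.1.** *There is a constant $\gamma\in(0,\frac12]$ with the following property. Let $s$ be large, $R\ge s$ and $(6R+1)^D\le e^{s^\gamma}$. If $\rho$ is $3R$-thermal at $x$, then*

$$\delta_\rho(x,R)\le CR^D\Big(\max_{y\in B(x,2R)}\delta_\rho(y,s)+e^{-s^\gamma}\Big).$$

*Proof.* Take $\kappa$ from Proposition C.1 and put $\gamma=1/(\kappa(D+1))$. Apply that proposition with $r=s^\gamma$. Its radius $L=r^\kappa$ satisfies $L^{D+1}=s$.

Let $Q=B(x,3R)$ and $\nu=\mathbb E_{\Lambda\setminus Q}(\rho-\sigma)$. By property 2, only the terms with $x_j\in B(x,R+L)$ contribute to the marginal of $\sum_j\mathcal E_j\mathcal D_j\nu$ on $B(x,R)$. There are at most $CR^D$ of them.

For each one, Proposition B.1(ii) with parameter $L$ gives

$$\|\mathcal D_j\nu\|_1\le\|\mathcal D_j\rho_Q\|_1+e^{-r}\le\|\mathcal D_j\rho_{B(x_j,s)}\|_1+2e^{-r}\le2\delta_\rho(x_j,s)+3e^{-r}.\qquad∎$$

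### D.2 Extrapolation

**Lemma D.2.** *Let $k=2(2D+1)(D+1)$ and let $s$ be large. Let $\rho$ be $s^k$-thermal at $x$, and put $q=\delta_\rho(x,s^k)+e^{-s}$. There is a state $\omega$ that is $s$-thermal at $x$ and satisfies*

$$\big\|\big(\rho-\sigma-q(\omega-\sigma)\big)_{B(x,s)}\big\|_1\le e^{-s}.$$

*Proof.* Put $u=s^{2D+1}$ and $\zeta=e^{-u}$. We use the three balls

$$Q=B(x,s^2),\qquad A=B(x,u^2),\qquad A^+=B(x,s^k).$$

By Proposition B.1(ii), a single channel $\mathcal P$ on $A^+$ resamples $A$ and fixes both $\rho_{A^+}$ and $\sigma_{A^+}$ up to $\zeta^{10}$.

*Positivity.* Let $P$ be a projection on $Q$. Measure $\{P,I-P\}$ and then apply $\mathcal P$. Repeat this $N=\lceil\zeta^{-3}\rceil$ times on the same system. Let $Z$ be the fraction of rounds with outcome $P$.

If the outcomes are ignored, each round acts as $\mathcal P$, because $\mathcal P$ discards the measured region. Hence

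$$\mathbb E_\rho Z\le\operatorname{tr}[\rho P]+N\zeta^{10}.$$

For the input $\sigma$, clustering gives

$$\big\|\operatorname{tr}_A[P\sigma P]-\operatorname{tr}[\sigma P]\operatorname{tr}_A\sigma\big\|_1\le\zeta^{10},$$

and the same holds for $I-P$. Up to an error $3\zeta^{10}$, one round thus returns $\sigma_{A^+}$ together with an independent Bernoulli outcome. The $N$ outcomes are within $3N\zeta^{10}$ of independent ones. Chebyshev's inequality gives

$$\Pr\nolimits_\sigma\big[Z\ge\operatorname{tr}[\sigma P]-\zeta\big]\ge1-\zeta.$$

The whole experiment acts on $A^+$. For the input $\rho$, the same event therefore has probability at least $1-\zeta-q$. Since $Z\ge0$, we obtain $\operatorname{tr}[\rho P]\ge(1-q)\operatorname{tr}[\sigma P]-3\zeta$. As $P$ was arbitrary,

$$\rho_Q-(1-q)\sigma_Q+3\zeta I\ge0.$$

Let $\omega_Q$ be this operator divided by its trace. Extend it to a state $\omega$ that is maximally mixed outside $Q$. With $\tilde\omega=\sigma_Q+(\rho_Q-\sigma_Q)/q$, we have

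$$\|\omega_Q-\tilde\omega\|_1\le6\zeta d^{|Q|}/q\le e^{-s^2}.\tag{10}$$

Since $q\le3$, this gives the claimed approximation.

*Equilibrium.* Let $X$ act on $B(x,s)$ with $\|X\|\le1$, and put $G=\Gamma_z^{H_Q}(X)$. By Lemma A.1, $\|G\|\le Cs^D$ and $\|G-\Gamma_z^H(X)\|\le e^{-s^2/C}$.

Thus $\mathcal K(\rho_Q;G)$ and $\mathcal K(\sigma_Q;G)$ have trace norm at most $2e^{-s^2/C}$. By linearity, the defect of $\tilde\omega$ is larger by a factor of at most $1+2/q\le1+2e^s$. Equations (3) and (10) now give

$$\|\mathcal K(\omega;\Gamma_z^H(X))\|_1\le Ce^{s-s^2/C}\le e^{-s}.\qquad∎$$

### D.3 Induction over scales

For a radius $\ell_0$, write

$$\bar\delta_\rho(x,R)=\max_{y\in B(x,R)}\delta_\rho(y,\ell_0).$$

**Theorem D.1 (Rigidity).** *Assume (A). There are constants $\ell_0,\kappa$ such that, for all large $r$, every state $\rho$ that is $r^\kappa$-thermal at $x$ satisfies*

$$\delta_\rho(x,r)\le r^\kappa\,\bar\delta_\rho(x,r^\kappa)+e^{-r}.$$

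The radius $\ell_0$ stays fixed while the additive error tends to zero.

*Proof.* Take $\gamma$ and $k$ from Lemmas D.1 and D.2. Put $a=2D$, $b=kD+1$ and $M=k+2$. Choose an integer $\ell_0$ so that every requirement below that $s$ be large holds for $s\ge\ell_0$. None of these requirements involves $\ell_0$.

Let $\mathsf S(s)$ be the following statement: for every $x$, every state $\omega$ that is $4s$-thermal at $x$ satisfies

$$\delta_\omega(x,s)\le s^a\,\bar\delta_\omega(x,4s)+s^{-b}.$$

The statement $\mathsf S(\ell_0)$ holds by the definition of $\bar\delta$. We show that $\mathsf S(s)$ implies $\mathsf S(s^M)$ for every integer $s\ge\ell_0$.

*A relative error.* Put $R=(5s)^k$ and let $\rho$ be $3R$-thermal at $x$. Lemma D.2 at scale $5s$ gives a state $\omega$, with $q=\delta_\rho(x,R)+e^{-5s}$.

All marginals appearing in $\mathsf S(s)$ lie within $B(x,5s)$. Apply $\mathsf S(s)$ to $\omega$ and multiply by $q$:

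$$\delta_\rho(x,s)\le s^a\bar\delta_\rho(x,4s)+s^{-b}\delta_\rho(x,R)+(s^a+2)e^{-5s}.$$

Bound $\delta_\rho(x,R)$ by Lemma D.1. For large $s$ we have $CR^Ds^{-b}\le\frac12$, and hence

$$\delta_\rho(x,s)\le s^a\bar\delta_\rho(x,4s)+\tfrac12\max_{y\in B(x,2R)}\delta_\rho(y,s)+e^{-s^\gamma}.\tag{11}$$

*Iteration in space.* For large $s$ we have $s^M\ge(2s+3)R$. If $\rho$ is $s^M$-thermal at $x$, then (11) holds at every site of $B(x,2sR)$. Iterate it $s$ times and bound the last maximum by $2$. Since $2^{1-s}\le e^{-s^\gamma}$, this yields

$$\delta_\rho(x,s)\le2s^a\,\bar\delta_\rho(x,s^M)+3e^{-s^\gamma}.\tag{12}$$

*The next scale.* Let $s'=s^M$ and let $\rho$ be $4s'$-thermal at $x$. Apply Lemma D.1 with outer radius $s'$, and then (12) at each site of $B(x,2s')$:

$$\delta_\rho(x,s')\le C(s')^D\big(2s^a\,\bar\delta_\rho(x,3s')+4e^{-s^\gamma}\big).$$

Because $a=2D$ and $M\ge3$, this implies $\mathsf S(s')$ for large $s$.

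It follows that (12) holds for every $s$ in the sequence $\ell_0,\ell_0^M,\ell_0^{M^2},\dots$. Given a large $r$, take the first such $s$ with $s^\gamma\ge2r$. Then $r\le s\le(2r)^{M/\gamma}$, and (12) proves the theorem. ∎

## E Transportation cost inequalities and learning

From here on, $C$ may also depend on $\eta=\eta_{\ell_0}$ and $\chi=\chi_{\ell_0}$. The next lemma is the only use of condition (B).

**Lemma E.1.** *Every state $\rho$ satisfies $\sum_y\delta_\rho(y,\ell_0)\le C\sqrt{n\,D(\rho\|\sigma)}$.*

*Proof.* The left side equals $\operatorname{tr}[V(\rho-\sigma)]$ for some $V$ of range $\ell_0$ and strength $1$.

The second derivative of $u\mapsto\log\operatorname{tr}e^{-H+uV}$ is the Kubo–Mori variance of $V$ in $\sigma[H-uV]$. It is at most the ordinary variance, which is at most $\chi n$ for $0\le u\le\eta$. The Gibbs variational principle gives

$$\operatorname{tr}[V(\rho-\sigma)]\le D(\rho\|\sigma)/u+\chi un/2,\qquad0<u\le\eta.$$

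Take $u=\sqrt{D(\rho\|\sigma)/n}$ if this is at most $\eta$. Otherwise use the trivial bound $2n$. ∎

*Proof of Theorem 1.1.* Let $O$ be Hermitian and traceless, with $\|O\|_{\rm Lip}\le1$. For $t>0$, put

$$\rho_t=\sigma[H-tO],\qquad w=W_1(\rho_t,\sigma).$$

Let $r=r_*+\log(e+1/t)$ with $r_*$ a large constant, so that $e^{-r}\le t$. Let $L\ge r$ be the radius in Proposition C.1. By that proposition and (1),

$$w\le CL^D\sum_j\big(\|\mathcal D_j\rho_t\|_1+e^{-r}\big).\tag{13}$$

Fix $j$. Put $r_1=L^{D+1}$ and $R=r_1^\kappa$, with $\kappa$ from Theorem D.1. We remove the perturbation near $x_j$ by setting

$$\rho'=\sigma\big[H-t\,\mathbb E_{B(x_j,R^2)}O\big].$$

Equations (1) and (2) give $\|\rho_t-\rho'\|_1\le CtR^{2D}$. By (4), $\rho'$ is $R$-thermal at $x_j$. Proposition B.1(i) and Theorem D.1 therefore give

$$\|\mathcal D_j\rho'\|_1\le2\delta_{\rho'}(x_j,r_1)+2e^{-r}\le2R\,\bar\delta_{\rho'}(x_j,R)+4e^{-r}.$$

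Replace $\rho'$ by $\rho_t$ on both sides, at a cost of $CtR^{2D+1}$. Bound the maximum in $\bar\delta$ by the sum over the ball, and insert the result in (13). Since $L$ and $R$ are polynomial in $r$, we obtain, with a larger $\kappa$,

$$w\le Cr^\kappa\Big(tn+\sum_y\delta_{\rho_t}(y,\ell_0)\Big).$$

Equation (2) gives $D(\rho_t\|\sigma)\le tw$. By Lemma E.1, $w\le Cr^\kappa(tn+\sqrt{ntw})$, and so

$$w\le Cr^{2\kappa}tn.$$

Now define

$$\Phi(t)=\log\operatorname{tr}e^{\log\sigma+tO}-t\operatorname{tr}[\sigma O].$$

We have $\Phi(0)=\Phi'(0)=0$ and $\Phi'(t)=\operatorname{tr}[O(\rho_t-\sigma)]\le w$. After renaming $\kappa$ and integrating,

$$\Phi'(t)\le Cnt\log^\kappa(e+1/t),\qquad\Phi(t)\le Cnt^2\log^\kappa(e+1/t).$$

The Gibbs variational principle says that $t\operatorname{tr}[O(\rho-\sigma)]\le D(\rho\|\sigma)+\Phi(t)$. Maximizing over $O$ gives, for all $\rho$ and all $t>0$,

$$W_1(\rho,\sigma)\le D(\rho\|\sigma)/t+Cnt\log^\kappa(e+1/t).\tag{14}$$

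It remains to cap the logarithm for very small $t$. By (1), $\|O\|\le n$. Duhamel's expansion and Hölder's inequality bound the $i$th derivative of $\operatorname{tr}e^{\log\sigma+tO}$ by $n^i$ times the function itself. Hence $|\Phi'''|\le Cn^3$.

Put $t_1=n^{-2}$. For $0\le t\le t_1$, the mean value theorem gives

$$\Phi''(t)\le\Phi'(t_1)/t_1+Cn^3t_1\le Cn\log^\kappa(e+n).$$

Thus (14) also holds, for all $t>0$, with $\log(e+n)$ in place of $\log(e+1/t)$. Taking $t=\sqrt{D(\rho\|\sigma)/n}$ in the two versions proves the theorem. ∎

*Proof of Corollary 1.1.* Write $e_i(\mu)=\operatorname{tr}[E_i\sigma(\mu)]$, and let $\mathcal Z(\mu)$ be the partition function.

A random Pauli measurement of one copy gives bounded unbiased estimators of all the $e_i(\lambda)$ [28]. Let $\hat e$ be their averages over $N$ copies. Each error has sub-Gaussian norm $O(N^{-1/2})$. By the triangle inequality for this norm, with probability at least $1-p$,

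$$\|\hat e-e(\lambda)\|_{\ell_1}\le Cn\sqrt{\log(2/p)/N}.$$

The maximum entropy method returns a minimizer $\mu\in[-1,1]^m$ of $\log\mathcal Z(\mu)+\beta\langle\mu,\hat e\rangle$. Optimality gives $\langle\lambda-\mu,\hat e-e(\mu)\rangle\ge0$. As in [1], equation (2) yields

$$D(\sigma(\mu)\|\sigma(\lambda))\le\beta\langle\lambda-\mu,e(\mu)-e(\lambda)\rangle\le2\beta\|\hat e-e(\lambda)\|_{\ell_1}.$$

Apply (14) with $t=(\log(2/p)/N)^{1/4}$. ∎

*Proof of Corollary 1.2.* Let $P>0$ be the probability of the event. Let $\rho$ be $\sigma$ conditioned on the corresponding eigenvectors. Then $D(\rho\|\sigma)=-\log P$ and $W_1(\rho,\sigma)\ge\epsilon n$.

Apply (14) with $t=\epsilon/(C'\log^\kappa(e+1/\epsilon))$. For a large enough constant $C'$, its last term is at most $\epsilon n/2$. Hence $-\log P\ge t\epsilon n/2$. ∎

## F Uniform clustering without stability

The mechanism is the familiar one at a first-order transition: a different phase can be induced at a cost proportional to the boundary.

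*Proof of Proposition 1.1.* Take the ferromagnetic Potts model with $d>4$ colors at its transition point, on a square box with free boundary conditions. We use its random-cluster representation [30] and two results of [29]:

- In the free infinite-volume measure, a site is connected to distance $m$ with probability at most $Ce^{-m/C}$.
- In the wired infinite-volume measure, a site is connected to infinity with probability $\vartheta>0$.

*Clustering.* Deleting terms gives a free Potts model on a subgraph. Its random-cluster measure is dominated by the free infinite-volume measure.

Let $\operatorname{dist}(A,B)\ge3m$, and reveal the clusters that meet $B$. Except with probability $C|A|m^2e^{-m/C}$, they avoid the $m$-neighborhood of $A$. The other spins then form a free Potts model on the remaining subgraph, independent of the revealed colors.

Compare this model with the free model on the part of the subgraph within distance $m$ of $A$. In the standard monotone coupling [30], the two agree on $A$ unless $A$ is connected to distance $m$ in the larger configuration. Their marginals on $A$ therefore differ by at most $C|A|e^{-m/C}$. The second marginal does not depend on what was revealed.

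This proves clustering for diagonal observables. Since the state is diagonal, general observables can be replaced by their diagonal parts. So (A) holds with $T=1$.

*Failure of TC.* Let $\rho$ be $\sigma$ conditioned on all boundary spins having color $1$. Each spin takes this color with conditional probability bounded below by a constant. Hence $D(\rho\|\sigma)=O(\sqrt n)$.

The number of sites with color $1$ has Lipschitz constant one. Its mean is $n/d$ under $\sigma$ and at least $n/d+(1-1/d)\vartheta n$ under $\rho$. Thus $W_1(\rho,\sigma)=\Omega(n)$, and TC forces $\alpha=O(n^{-1/2})$. ∎
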